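\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Randomized projection methods for convex feasibility problems:\\
exact solutions from logarithmically many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a family of closed convex sets with linear regularity constant $\kappa$, the standard guarantees for randomized projection methods require about $\kappa\ln(1/\varepsilon)$ sampled sets to reach accuracy $\varepsilon$. We show that in $\R^n$ the dependence on $\varepsilon$ can be removed. With probability at least $1-2n(1-1/\kappa)^m$, the projection of a given point onto the intersection of $m$ sampled sets is exactly its projection onto the feasible set. The family may be uncountable, and no smoothness, polyhedrality or interior point is assumed. A matching lower bound determines the minimax failure probability up to an absolute constant. We also prove that the sampled problem is stable, uniformly over all such families. This yields a method that draws $O(\kappa\ln n)$ sets once, projects only onto individual sets, and converges linearly to the nearest feasible point. Its cost per digit is polynomial in $n$ and logarithmic in $\kappa$.
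\end{abstract}

\section{Introduction}

Many tasks in image reconstruction, signal processing, control and learning ask for a point that satisfies a large, or even infinite, collection of convex constraints. Projection methods suit this \emph{convex feasibility problem} because they handle one constraint, or a few, at a time \cite{BB}. With randomly chosen constraints they converge linearly for linear equations \cite{SV}, for linear inequalities \cite{LL}, and for general sets under a regularity condition \cite{Ned}.

Necoara, Richt\'arik and Patrascu \cite{NRP} unified these results. They consider random closed convex sets $\cX_S\supseteq\cX$ with linear regularity constant $\kappa$, and an algorithm SPA that extrapolates the average of $N$ random projections. With the best stepsize, their main linear rate (Theorem~9 and Corollary~6 of the arXiv version) is
\begin{equation}\label{eq:spa}
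\E\,\dist_\cX^2(x^k)\le\Big(1-\frac1{\gamma_N\kappa}\Big)^k\dist_\cX^2(x^0),
\qquad \gamma_N=\frac1N+\Big(1-\frac1N\Big)\gamma,
\end{equation}
where $\gamma\in[1/\kappa,1]$ is a second conditioning parameter. For a given number $m=Nk$ of sampled sets, the factor in \eqref{eq:spa} is smallest at $N=1$, where it equals $(1-1/\kappa)^m$. Each new digit of accuracy thus costs order $\kappa$ new sets and as many projections.

This analysis has been extended to functional constraints \cite{NN}, proximal methods \cite{LAR,AGTR} and general stochastic iterations \cite{CM}. Momentum reduces the number of iterations: the method of \cite{WS} needs $O((\kappa/N+\sqrt\kappa)\ln(1/\varepsilon))$ of them, and \cite{GD} treats linear systems. For general sets, the number of samples in these bounds is still of order at least $\kappa\ln(1/\varepsilon)$. Finite convergence is known when the feasible set has an interior point \cite{KRZ}. Superlinear convergence is known for finite families under additional conditions \cite{Pang,CD}.

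Two classical results give sample sizes that do not depend on $\varepsilon$, and they are the closest to ours. First, under linear regularity every infeasible point violates a random set with probability at least $1/\kappa$. Scenario theory \cite{CC,CG} therefore implies that $O(\kappa(n+\ln(1/\delta)))$ sets determine the nearest feasible point with probability $1-\delta$. Second, if all the sets are affine, the matrix Chernoff inequality \cite{Tropp} lowers this number to $O(\kappa\ln(n/\delta))$. We are not aware of an earlier bound that is logarithmic in $n$ for general convex sets.

\medskip
\noindent\textit{Contributions.} Our results use only the hypotheses of \eqref{eq:spa}.

\noindent $(i)$ The factor $(1-1/\kappa)^m$ bounds the mean squared error in \eqref{eq:spa}. We show that it also controls the probability of making \emph{any} error: $m$ sampled sets determine $\Pi_\cX(x^0)$ exactly, except with probability at most $2n(1-1/\kappa)^m$ (Theorem~\ref{th:exact}). Hence $\lceil\kappa\ln(2n/\delta)\rceil$ sets suffice for all accuracies at once. Compared with scenario theory, $n$ is replaced by $\ln n$.

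\noindent $(ii)$ With a sample larger by a constant factor, the sampled problem has Lagrange multipliers bounded in terms of $n$, $\kappa$ and $\delta$ alone (Theorem~\ref{th:stable}). It can therefore be solved approximately without losing the guarantee.

\noindent $(iii)$ Over all methods that see $m$ sets, the best worst-case probability of missing relative accuracy $\varepsilon$ is $\min\{1,\min\{n,\varepsilon^{-2}\}(1-1/\kappa)^m\}$, up to an absolute constant (Theorem~\ref{th:minimax}). So \eqref{eq:spa} is optimal down to $\varepsilon=n^{-1/2}$, and Theorem~\ref{th:exact} is optimal from there on.

\noindent $(iv)$ Put $\Lambda=\ln(2n\kappa/\delta)$. We compute $\Pi_\cX(x^0)$ to relative accuracy $\varepsilon$ from $O(\kappa\ln(2n/\delta))$ sampled sets, using
\[
O\big(n\kappa\Lambda^2+n^{11}\Lambda^5+n^4\Lambda\ln(1/\varepsilon)\big)
\]
projections onto individual sets (Theorem~\ref{th:alg}). The product $\kappa\ln(1/\varepsilon)$ disappears from both counts. The sample size is optimal up to a constant factor for $\varepsilon<n^{-1/2}$. We do not claim that the projection count is optimal. It improves on \eqref{eq:spa} only at high accuracy and when $\kappa$ is large compared with $n^4\Lambda$.

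\medskip
\noindent\textit{Notations.} The Euclidean norm and scalar product are $\norm\cdot$ and $\ip\cdot\cdot$, and $B(x,r)$ is a closed ball. For a closed convex set $C$, the projection is $\Pi_C$ and the distance function is $\dist_C$. We write $[m]=\{1,\dots,m\}$. Constants in $O(\cdot)$ are absolute. For faces and extreme rays we follow \cite[Section~18]{Roc}.

\section{Problem formulation}

Let $\cX\subseteq\R^n$ be nonempty, closed and convex. Let $\cX_S\supseteq\cX$ be closed convex sets indexed by a random variable $S\sim\Prob$, such that $S\mapsto\Pi_{\cX_S}(x)$ is measurable for each $x$. The following assumption is in force throughout.

\begin{assumption}[Linear regularity]\label{as:reg}
There is a finite $\kappa\ge1$ such that
\begin{equation}\label{eq:reg}
\dist_\cX^2(x)\le\kappa\,\E\,\dist_{\cX_S}^2(x)\qquad\forall x\in\R^n.
\end{equation}
\end{assumption}

\subsection{The sampled problem}

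Fix $x^0\notin\cX$ and put
\[
x^*=\Pi_\cX(x^0),\qquad R=\norm{x^0-x^*},\qquad w=(x^0-x^*)/R.
\]
Given independent samples $S_1,\dots,S_m\sim\Prob$, write $d_i=\dist_{\cX_{S_i}}$ and $\cY_m=\bigcap_{i\le m}\cX_{S_i}$. The \emph{sampled problem} is to project $x^0$ onto $\cY_m$.

Let $\cK=\{y:\ip y{x-x^*}\le0\ \forall x\in\cX\}$ be the normal cone of $\cX$ at $x^*$, and let $\cK_S$ be the normal cone of $\cX_S$ at the same point. Then $w\in\cK$ and $\cK_S\subseteq\cK$. Our task is to write $w$ as a sum of sampled normals, for the following reason.

\begin{lemma}\label{lem:cert}
Suppose that $w=\sum_{i\in I}y_i$, where $I\subseteq[m]$ and $y_i\in\cK_{S_i}$. Then
\begin{equation}\label{eq:cert}
\norm{x-x^*}^2+R^2-\norm{x-x^0}^2\le2R\sum_{i\in I}\norm{y_i}\,d_i(x)\qquad\forall x\in\R^n.
\end{equation}
In particular, $\Pi_{\cY_m}(x^0)=x^*$.
\end{lemma}

\begin{proof}
The left side equals $2R\ip w{x-x^*}$, and
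\[
\ip{y_i}{x-x^*}\le\ip{y_i}{x-\Pi_{\cX_{S_i}}(x)}\le\norm{y_i}\,d_i(x).
\]
On $\cY_m$ the right side of \eqref{eq:cert} vanishes, so $x^*$ is the point of $\cY_m$ closest to $x^0$.
\end{proof}

\subsection{Dual reformulation}

For finite families, the dual description of linear regularity by bounded decompositions of normals is classical \cite{BBL}. We need its version for expectations, and the fact that it passes to faces with the same constant.

\begin{lemma}\label{lem:dual}
Let $\cF$ be a face of $\cK$ and let $y\in\cF$. There is a random vector $y_S$ such that
\begin{equation}\label{eq:dual}
y_S\in\cK_S\cap\cF\ \text{ a.s.},\qquad \E\,y_S=y,\qquad \E\norm{y_S}^2\le\kappa\norm y^2.
\end{equation}
\end{lemma}

\begin{proof}
As $t\downarrow0$, the sets $(\cX_S-x^*)/t$ increase, and the closure of their union is the polar of $\cK_S$. By Moreau's decomposition,
\[
t^{-1}\big(x^*+tv-\Pi_{\cX_S}(x^*+tv)\big)\longrightarrow\Pi_{\cK_S}(v)\qquad\forall v\in\R^n.
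\]
These quotients have norm at most $\norm v$, and the same statements hold for $\cX$ and $\cK$. Dominated convergence in \eqref{eq:reg} gives $\norm{\Pi_\cK(v)}^2\le\kappa\,\E\norm{\Pi_{\cK_S}(v)}^2$.

Consider the set of all means $\E\,y_S$ with $y_S\in\cK_S$ a.s.\ and $\E\norm{y_S}^2\le\kappa$. It is the continuous linear image of a weakly compact convex subset of $L^2$, so it is compact and convex. Taking $y_S$ proportional to $\Pi_{\cK_S}(v)$ shows that its support function at $v$ is at least
\[
\big(\kappa\,\E\norm{\Pi_{\cK_S}(v)}^2\big)^{1/2}\ge\norm{\Pi_\cK(v)}.
\]
The right side is the support function of $\cK\cap B(0,1)$. Hence the set contains $\cK\cap B(0,1)$. By scaling we obtain \eqref{eq:dual}, except for the condition $y_S\in\cF$.

Let $C\subseteq\cK$ be the closed convex hull of the support of $y_S$. The mean $y$ lies in the relative interior of $C$. Otherwise, a supporting functional at $y$ that is not constant on $C$ would be almost surely constant at $y_S$, which is impossible. A face containing a relative interior point of $C$ contains $C$. Thus $y_S\in\cF$ a.s.
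\end{proof}

When Lemma~\ref{lem:dual} is applied to a random $y$, we use the representation of least $L^2$ norm, which depends measurably on $y$.

\section{Exactness}

We now show that a small sample already has the correct solution.

\begin{theorem}\label{th:exact}
For every $m\ge1$,
\[
\Prob\big(\Pi_{\cY_m}(x^0)\ne\Pi_\cX(x^0)\big)\le2n\Big(1-\frac1\kappa\Big)^m.
\]
\end{theorem}

\begin{proof}
Put $\pi=(1-1/\kappa)^m$. By Lemma~\ref{lem:cert}, it suffices to show that $w\in C:=\sum_{i\le m}\cK_{S_i}$ with probability at least $1-2n\pi$.

Let $M=\cK\cap(-\cK)$ and $l=\dim M$. Then $\cK=M+(\cK\cap M^\perp)$, and the closed cone $\cK\cap M^\perp$ is pointed. It is therefore generated by its extreme rays. By Carath\'eodory's theorem,
\[
w\in M+u_1+\dots+u_s,\qquad s\le n-l,
\]
where each $u_j\ne0$ spans an extreme ray of $\cK\cap M^\perp$. This decomposition does not depend on the sample.

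\emph{The extreme rays.} The set $M+\R_+u_j$ is a face of $\cK$. Lemma~\ref{lem:dual}, applied to $u_j$, gives $y_S\in\cK_S$ with $y_S\in c_Su_j+M$ and $c_S\ge0$. Since $u_j\perp M$, we have $\E\,c_S=1$ and $\E\,c_S^2\le\kappa$. By the Cauchy--Schwarz inequality, $\Prob(c_S>0)\ge1/\kappa$. Hence $C$ meets $u_j+M$ with probability at least $1-\pi$.

\emph{The subspace $M$.} Let $C_i=\sum_{j\le i}(\cK_{S_j}\cap M)$, with $C_0=\{0\}$. Fix a unit vector $e\in M$ and condition on $S_1,\dots,S_{i-1}$. For $c\in C_{i-1}$, apply Lemma~\ref{lem:dual} to $r=e-c$ in the face $M$. Then $c+y_{S_i}/\kappa\in C_i$, and
\[
\E\norm{r-y_{S_i}/\kappa}^2\le\norm r^2-\frac2\kappa\norm r^2+\frac1\kappa\norm r^2=\Big(1-\frac1\kappa\Big)\norm r^2.
\]
Taking the infimum over $c$ and iterating, we get $\E\,\dist_{C_m}^2(e)\le\pi$.

Let $e_1,\dots,e_l$ be an orthonormal basis of $M$. If the convex cone $C_m$ is not all of $M$, some unit vector $v\in M$ satisfies $\ip vc\le0$ for all $c\in C_m$. In that case
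\[
\sum_{j=1}^l\big(\dist_{C_m}^2(e_j)+\dist_{C_m}^2(-e_j)\big)\ge\sum_{j=1}^l\ip v{e_j}^2=1.
\]
Markov's inequality gives $\Prob(C_m\ne M)\le2l\pi$.

Outside an event of probability at most $(s+2l)\pi\le2n\pi$, the cone $C$ contains $M$ and meets every $u_j+M$. It then contains $w$.
\end{proof}

For a method that keeps the sets it has drawn, linear convergence thus becomes finite termination, and the parameter $\gamma$ no longer limits the gain from minibatches.

\begin{corollary}
Draw $N$ sets per iteration and let $x^k=\Pi_{\cY_{Nk}}(x^0)$. Almost surely $x^k=x^*$ for all $k$ from some index $k^*$ on, and the least such index satisfies $\E\,k^*\le1+\frac\kappa N(1+\ln2n)$.
\end{corollary}

\begin{proof}
The sets $\cY_{Nk}$ decrease and contain $x^*$, so the iterates stay at $x^*$ once they reach it. By Theorem~\ref{th:exact},
\[
\E\,k^*=\sum_{k\ge0}\Prob(k^*>k)\le1+\int_0^\infty\min\{1,2ne^{-Nt/\kappa}\}\,dt=1+\frac\kappa N(1+\ln2n).\qedhere
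\]
\end{proof}

The proof of Theorem~\ref{th:exact} applies to any fixed normal vector at any fixed point of $\cX$. So a given minimizer of a differentiable convex function over $\cX$ also minimizes it over $\cY_m$, with the same probability bound.

\section{Conditioning of the sampled problem}

In practice the sampled problem is solved only approximately, and \eqref{eq:cert} is useful only if $\sum_i\norm{y_i}$ is bounded. The previous proof gives no such bound, because extreme rays can nearly cancel. For instance, if $\cK$ is generated by $(1,\eta)$ and $(-1,\eta)$, then $w=(0,1)$ has coefficients $1/(2\eta)$. In this section we replace both parts of that proof by approximate versions. We work with the compact convex set
\[
\cZ_m=\Big\{\sum_{i=1}^my_i:\ y_i\in\cK_{S_i},\ \sum_{i=1}^m\norm{y_i}\le1\Big\}.
\]

\subsection{Properties of the face containing $w$}

From now on, $\cF$ is the face of $\cK$ that contains $w$ in its relative interior, and $V$ is its linear span. The cone $\cF$ is closed. We obtain coordinates adapted to it from a basis of maximal volume, also called a barycentric spanner \cite{AK}.

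\begin{lemma}\label{lem:coord}
There is a linear map $A:V\to\R^h$, with $0\le h\le n$, such that $Aw=(1,\dots,1)$, $Ay\ge0$ for all $y\in\cF$, and
\begin{equation}\label{eq:order}
r+tw\in\cF\qquad\text{whenever } r\in V \text{ and } t\ge\sqrt n\,\norm{Ar}.
\end{equation}
\end{lemma}

\begin{proof}
Let $P=\{v\in V:\ip vw=1,\ \ip vy\ge0\ \forall y\in\cF\}$. Since $w$ is interior to $\cF$ in $V$, the set $P$ is compact and $\cF=\{r\in V:\ip vr\ge0\ \forall v\in P\}$. If $P$ is empty, then $\cF=V$ and we take $h=0$.

Otherwise choose a basis $v_1,\dots,v_h\in P$ of the span of $P$ with the largest absolute determinant, and put $Ar=(\ip{v_j}r)_{j\le h}$. By Cramer's rule, every $v\in P$ has coordinates in $[-1,1]$ in this basis. Hence $|\ip vr|\le\sqrt n\norm{Ar}$, which gives \eqref{eq:order}.
\end{proof}

Define the seminorm $q(r)=\norm{Ar}$ and the linear functional $\mu(r)=\sum_j(Ar)_j$. They satisfy
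\begin{equation}\label{eq:qmu}
q\le\mu\ \text{ on }\cF,\qquad|\mu|\le\sqrt n\,q\ \text{ on }V,\qquad\mu(w)=h.
\end{equation}

\subsection{Approximate extreme rays}

Fix the constants
\[
\rho=\frac1{32n^2},\qquad\ell=\ln(8\kappa)>2,\qquad a=\frac{\rho^3}{1536\,\ell^3},\qquad G_0=128\,\ell^2\sqrt\kappa\,(12/\rho)^{1/a}.
\]
To find nearly extreme vectors of controlled length, we maximize a convex quadratic minus a very small power of the norm.

\begin{lemma}\label{lem:rays}
Let $x\in\cF$ with $\mu(x)>0$. With probability at least $1-ne^{-m/(2\kappa)}$, there is $z\in V\cap G_0\norm x\cZ_m$ such that $q(x-z)\le2\rho\,\mu(x)$.
\end{lemma}

\begin{proof}
By homogeneity we may assume that $x$ lies in the closed set $D=\{y\in\cF:\mu(y)=1\}$. Note that $q\le1$ on $D$ and $0\notin D$. Call $y\in D$ \emph{frequent} if, with probability at least $1/(2\kappa)$, the cone $\cK_S\cap\cF$ contains a vector $y'$ with $q(y'-y)\le\rho$ and $\norm{y'}\le G_0\norm x$. We claim that
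\begin{equation}\label{eq:claim}
\text{for every unit }g\in\R^h\text{ there is a frequent }y\text{ with }\ip g{Ay}\ge\ip g{Ax}-\rho/2.
\end{equation}

Suppose that \eqref{eq:claim} holds. By separation, $Ax$ is within distance $\rho$ of a convex combination $\sum_j\theta_jAy^j$ with frequent $y^j$. Since $A(D)$ lies in a hyperplane of $\R^h$, at most $n$ terms are needed. With probability at least $1-ne^{-m/(2\kappa)}$, each of these fixed points $y^j$ has a corresponding vector $(y^j)'$ in some $\cK_{S_i}\cap\cF$. Then $z=\sum_j\theta_j(y^j)'$ has the required properties.

To prove \eqref{eq:claim}, put $s=\rho/4$ and let $y$ maximize
\[
\Phi(u)=\ip g{Au}+s\,q(u)^2-s\big(\norm u/\norm x\big)^a
\]
over $u\in D$. A maximizer exists because the first two terms are bounded on $D$ and the last tends to $-\infty$ as $\norm u\to\infty$. Write $\lambda=s(\norm y/\norm x)^a>0$. From $\Phi(y)\ge\Phi(x)$ we get
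\[
\ip g{Ay}\ge\ip g{Ax}-2s+\lambda.
\]
This gives the inequality in \eqref{eq:claim}. It also gives $\lambda\le2+2s\le3$, so that
\begin{equation}\label{eq:ylength}
\norm y\le(12/\rho)^{1/a}\norm x.
\end{equation}

It remains to show that $y$ is frequent. Take $y_S$ from Lemma~\ref{lem:dual}. Since $\mu(y_S)\ge0$ has mean $1$, it is the density with respect to $\Prob$ of a probability measure $\tilde\Prob$, with expectation $\tilde\E$. On the event $\mu(y_S)>0$, define
\[
y'=y_S/\mu(y_S)\in D\cap\cK_S,\qquad Z=\norm{y'}/\norm y.
\]
By \eqref{eq:qmu}, $Ay_S=0$ whenever $\mu(y_S)=0$. Hence $\tilde\E\,Ay'=Ay$. By \eqref{eq:dual} and the Cauchy--Schwarz inequality, every event $\cE$ satisfies
\begin{equation}\label{eq:cs}
\tilde\E[Z\,1_\cE]\le\E\big[\norm{y_S}1_\cE\big]/\norm y\le\sqrt{\kappa\,\Prob(\cE)}.
\end{equation}
Averaging $\Phi(y')\le\Phi(y)$ under $\tilde\Prob$ gives
\begin{equation}\label{eq:var}
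0\le s\,\tilde\E\,q(y'-y)^2\le\lambda\,(\tilde\E Z^a-1).
\end{equation}

The quotient $(Z^t-1)/t$ is nondecreasing in $t>0$, and $a\le1/\ell$. Moreover, \eqref{eq:cs} gives $\tilde\E Z^{1/\ell}\le(\tilde\E Z)^{1/\ell}\le\kappa^{1/(2\ell)}\le2$. Thus $\tilde\E Z^a-1\le a\ell$, and \eqref{eq:var} yields $\tilde\E\,q(y'-y)^2\le12a\ell/\rho$. Now take
\[
\cE=\big\{\mu(y_S)>0,\ q(y'-y)\le\rho,\ Z\le128\,\ell^2\sqrt\kappa\big\}.
\]
Two applications of Markov's inequality give
\[
b:=\tilde\Prob(\cE^c)\le\frac{12a\ell}{\rho^3}+\frac1{128\ell^2}=\frac1{64\ell^2}.
\]
Finally, we use \eqref{eq:var}, the monotonicity of the quotient, \eqref{eq:cs} and H\"older's inequality:
\begin{align*}
0\le\tilde\E\,\frac{Z^a-1}a
&\le\tilde\E\big[(Z-1)1_\cE\big]+\ell\,\tilde\E\big[Z^{1/\ell}1_{\cE^c}\big]\\
&\le\sqrt{\kappa\,\Prob(\cE)}-(1-b)+2\ell\,b^{1-1/\ell}.
\end{align*}
Here $b\le1/256$ and $2\ell\,b^{1-1/\ell}\le2\ell\sqrt b\le1/4$. Therefore $\kappa\,\Prob(\cE)\ge(191/256)^2>1/2$. On $\cE$ we have $\norm{y'}\le G_0\norm x$ by \eqref{eq:ylength}. So $y$ is frequent.
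\end{proof}

\subsection{A uniform bound on the multipliers}

For $\delta\in(0,1)$ put
\begin{equation}\label{eq:Gamma}
G=6144\,n^4G_0/\delta,\qquad\Gamma=\sqrt\kappa\,G^{n+1}.
\end{equation}
Only $\ln\Gamma=O(n^7\Lambda^4)$ will enter the complexity, where $\Lambda=\ln(2n\kappa/\delta)$. The next proof corrects a residual by successive samples, as in the golfing scheme of Gross \cite{Gross}.

\begin{theorem}\label{th:stable}
Let $m\ge2\kappa\ln(96n^2/\delta)$. With probability at least $1-\delta$, we have $w\in\Gamma\cZ_m$, and there is $I\subseteq[m]$ with $|I|\le n$ such that
\begin{equation}\label{eq:stable}
\norm{x-x^*}^2+R^2-\norm{x-x^0}^2\le2\Gamma R\,\max_{i\in I}d_i(x)\qquad\forall x\in\R^n.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: splitting $V$.} Take an orthonormal basis $(e_j)$ of $V$ that diagonalizes $q^2$, and let $\omega_j=q(e_j)$. One of the $n+1$ intervals $[G^{-t-1},G^{-t})$, $t=0,\dots,n$, contains no $\omega_j$. Denote it by $[\eta,\tau)$, so that $\eta=\tau/G$ and $G^{-n}\le\tau\le1$. Call $j$ \emph{large} if $\omega_j\ge\tau$ and \emph{small} if $\omega_j<\eta$. Let $U$ be the span of the $e_j$ with $j$ small. Put
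\[
H=\frac{16\sqrt n\,G_0}\tau,\qquad
b_j=\begin{cases}e_j/(2\sqrt n\,\omega_j),&j\text{ large},\\ He_j,&j\text{ small}.\end{cases}
\]
By \eqref{eq:Gamma}, $\Gamma/2\ge48n\sqrt\kappa\,H/\delta$.

Let $\Omega$ be the convex hull of the vectors $\pm b_j$. The coordinates of $r\in V$ in the basis $(b_j)$ have $\ell_1$ norm at most $2n\,q(r-\Pi_Ur)+\sqrt n\norm{\Pi_Ur}/H$. Hence
\begin{equation}\label{eq:half}
q(r-\Pi_Ur)\le\frac1{8n}\quad\text{and}\quad\norm{\Pi_Ur}\le\frac H{4\sqrt n}
\qquad\Longrightarrow\qquad r\in\tfrac12\Omega.
\end{equation}
Note also that $q(r-\Pi_Ur)\le q(r)$. Write $\mathcal C=\frac\Gamma2\cZ_m+\frac12\Omega$.

\emph{Step 2: large indices.} Let $x=w\pm b_j$ with $j$ large, in which case $h\ge1$. Since $\sqrt n\,q(b_j)=1/2$, \eqref{eq:order} and \eqref{eq:qmu} give $x\in\cF$ and $0<\mu(x)\le2n$. Also $\norm x\le2/\tau$. By Lemma~\ref{lem:rays}, except with probability at most $ne^{-m/(2\kappa)}\le\delta/(2n)$, there is $z\in V\cap\frac\Gamma2\cZ_m$ with
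\[
q(x-z)\le4n\rho=\frac1{8n},\qquad\norm{x-z}\le\frac{4G_0}\tau=\frac H{4\sqrt n}.
\]
Then $w\pm b_j\in\mathcal C$ by \eqref{eq:half}.

\emph{Step 3: small indices.} Let $r_0=\pm b_j$ with $j$ small. Given $r=r_{i-1}\in U$, put $t=\sqrt n\,q(r)$ and $y=r+tw$. Then $y\in\cF$ by \eqref{eq:order}. Since $q(r)\le\eta\norm r$ and $n\eta^2\le1/2$, we have
\[
t^2\le\norm r^2/2,\qquad\norm y\le2\norm r,\qquad\mu(y)\le(n+1)t\le2n^{3/2}\eta\norm r.
\]
Represent $y$ by Lemma~\ref{lem:dual}, and set $z_i=y_{S_i}/\kappa\in\cK_{S_i}\cap\cF$ and $r_i=\Pi_U(r-z_i)$. Conditionally on $S_1,\dots,S_{i-1}$,
\[
\E\norm{r_i}^2\le\norm r^2-\frac{2\ip ry-\norm y^2}\kappa=\norm r^2-\frac{\norm r^2-t^2}\kappa\le\Big(1-\frac1{2\kappa}\Big)\norm r^2,
\]
while $\E\norm{z_i}\le2\norm r/\sqrt\kappa$ and $\E\,\mu(z_i)\le2n^{3/2}\eta\norm r/\kappa$. In particular, $\sum_{i\ge0}\E\norm{r_i}\le4\kappa H$.

The vector $z=\sum_{i\le m}z_i\in\cF$ therefore satisfies
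\[
\E\sum_i\norm{z_i}\le8\sqrt\kappa\,H,\qquad
\E\,\mu(z)\le8n^{3/2}\eta H=\frac\delta{48n^2},\qquad
\E\norm{r_m}^2\le\frac{\delta H^2}{96n^2}.
\]
By Markov's inequality, each of the three bounds
\[
\sum_i\norm{z_i}\le\frac\Gamma2,\qquad\mu(z)\le\frac1{8n},\qquad\norm{r_m}\le\frac H{4\sqrt n}
\]
fails with probability at most $\delta/(6n)$. The component of $r_0-z$ in $U$ is $r_m$. Its other component is $-(z-\Pi_Uz)$, and $q(z-\Pi_Uz)\le q(z)\le\mu(z)$. So by \eqref{eq:half}, $\pm b_j\in\mathcal C$, except with probability at most $\delta/(2n)$.

\emph{Step 4: removing the errors.} Steps 2 and 3 involve at most $2n$ fixed vectors. All their conclusions thus hold together with probability at least $1-\delta$, and we assume that they do.

Then $w\in\mathcal C$. Indeed, if there is a large index $j$, then $w$ is the midpoint of $w+b_j$ and $w-b_j$. If there is none, then $U=V$ and $w\in\frac12\Omega$ by \eqref{eq:half}. It follows that every vertex $w\pm b_j$ of $w+\Omega$ lies in $\mathcal C+\mathcal C$. By convexity,
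\[
w+\Omega\subseteq\Gamma\cZ_m+\Omega.
\]
Comparing support functions, we may cancel $\Omega$ and obtain $w\in\Gamma\cZ_m$.

Write $w=\sum_iy_i$ with $y_i\in\cK_{S_i}$ and $\sum_i\norm{y_i}\le\Gamma$. If more than $n$ terms are nonzero, they satisfy a nontrivial relation $\sum_it_iy_i=0$. Choose its sign so that $\sum_it_i\norm{y_i}\ge0$, and scale it so that $\max_it_i=1$. Replacing $y_i$ by $(1-t_i)y_i$ removes a term and does not increase $\sum_i\norm{y_i}$. So $n$ terms suffice, and Lemma~\ref{lem:cert} gives \eqref{eq:stable}.
\end{proof}

If $\cX$ contains a ball $B(\bar x,r)$, a much simpler bound is available. In that case $\ip y{x^*-\bar x}\ge r\norm y$ on $\cK$, so the decomposition found in Theorem~\ref{th:exact} already has $\sum_i\norm{y_i}\le\norm{x^*-\bar x}/r$. Theorem~\ref{th:stable} needs no information of this kind.

\section{Examples: limits of sampling}

The first example shows that Theorem~\ref{th:exact} does not come from recovering $\cX$. The second shows that it cannot be deduced from violation probabilities alone, which is what scenario theory uses.

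\begin{example}
Let $\cX$ be the unit ball and $\kappa>2$. Let $\cX_S$ be the intersection of the supporting halfspaces along a uniformly random spherical cap of measure $1/\kappa$. For $x\notin\cX$, the cap contains $\Pi_\cX(x)$ with probability $1/\kappa$, so \eqref{eq:reg} holds. No $n$ such caps cover the sphere. Hence $\cY_m\ne\cX$ for all $m\le n$.
\end{example}

\begin{example}
Let $\cX=\{0\}$ and let $\cX_S$ be a uniformly random hyperplane through the origin. Every infeasible point violates $\cX_S$ with probability one, yet $n$ samples are needed for exactness. This agrees with Theorem~\ref{th:exact}, since here $\kappa=n$.
\end{example}

\subsection{Coordinate subspaces and the minimax rate}

Consider any randomized rule that receives $x^0$ and a full description of $m$ sampled sets, and returns a point $\hat x$. Let $p^*(n,\kappa,m,\varepsilon)$ be the infimum over such rules of the supremum of
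\[
\Prob\big(\dist_\cX(\hat x)>\varepsilon\,\dist_\cX(x^0)\big)
\]
over all problems in $\R^n$ satisfying Assumption~\ref{as:reg}.

\begin{theorem}\label{th:minimax}
Let $m\ge1$, $\varepsilon\in(0,1)$ and $p=\min\big\{1,\ \min\{n,\varepsilon^{-2}\}(1-1/\kappa)^m\big\}$. Then
\[
p/8\le p^*(n,\kappa,m,\varepsilon)\le2p.
\]
\end{theorem}

\begin{proof}
Put $\pi=(1-1/\kappa)^m$. Theorem~\ref{th:exact} gives $p^*\le2n\pi$. The bound \eqref{eq:spa} with $N=1$ and Markov's inequality give $p^*\le\varepsilon^{-2}\pi$.

For the lower bound let $n'=\min\{n,\lceil\varepsilon^{-2}\rceil-1\}$. Then $\varepsilon\sqrt{n'}<1$ and $n'\ge\frac12\min\{n,\varepsilon^{-2}\}$. Choose $\sigma\in\{-1,1\}^{n'}$ uniformly. Let $S\subseteq[n']$ contain each index independently with probability $1/\kappa$, and set
\[
\cX=\{x:x_j=\sigma_j\ \forall j\in[n']\},\qquad\cX_S=\{x:x_j=\sigma_j\ \forall j\in S\},\qquad x^0=0.
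\]
Then \eqref{eq:reg} holds with equality, and $\dist_\cX(x^0)=\sqrt{n'}$.

A successful output has $\dist_\cX(\hat x)<1$, so it has the correct sign in all $n'$ coordinates. Each coordinate is missed by the whole sample with probability $\pi$, independently of the others. Given the sample, the missed signs are independent and uniform. The success probability, averaged over $\sigma$, is therefore at most $(1-\pi/2)^{n'}$. For some $\sigma$ the failure probability is at least
\[
1-e^{-n'\pi/2}\ge\tfrac12\min\{1,n'\pi/2\}\ge p/8.\qedhere
\]
\end{proof}

In the same example, every rule has $\E\,\dist_\cX^2(\hat x)\ge\pi\,\dist_\cX^2(x^0)$ on average over $\sigma$. The mean-square bound \eqref{eq:spa} with $N=1$ therefore cannot be improved as a function of $m$. By Theorem~\ref{th:exact}, once $m$ is well above $\kappa\ln(2n)$, the whole error can be confined to a rare event.

\section{Fixed Sample Projection algorithm}

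We now return to methods that can only project onto one set at a time. For $\varepsilon,\delta\in(0,1)$ and $\Gamma$ as in \eqref{eq:Gamma}, put
\[
m=\lceil2\kappa\ln(96n^2/\delta)\rceil,\qquad
J=\lceil12n\ln m+8\ln(1/\delta)\rceil,\qquad
T=\lceil7n\ln(32\Gamma^2/\varepsilon^2)\rceil.
\]

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\begin{center}\textbf{Algorithm FSP}\end{center}
Draw $S_1,\dots,S_m\sim\Prob$ once, and give each index in $[m]$ weight $1$. Compute $R_0=\max_id_i(x^0)$, and return $x^0$ if $R_0=0$. Set $\bar R=\Gamma R_0$ and $\beta=\varepsilon^2R_0/(16\Gamma)$. Perform $J$ rounds of the following steps.
\begin{enumerate}
\item Pick $6n^2$ indices from $[m]$ independently, with probabilities proportional to the weights. Let $Q=\{x:d_i(x)\le\beta\text{ for all picked }i\}$.
\item Compute an approximation $c$ of $\Pi_Q(x^0)$ by $T$ centroid steps.
\item Compute $W=\{i\in[m]:d_i(c)>2\beta\}$. If $W$ carries at most a fraction $1/(3n)$ of the total weight, double the weights in $W$.
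\end{enumerate}
Among the $J$ points $c$, return one that is farthest from $x^0$.
}}
\end{center}

The centroid steps start from the body $B(x^0,2\bar R)$. A step projects the centroid $u$ of the current body onto the picked sets. If $d_i(u)>\beta$ for a picked $i$, it puts $g=u-\Pi_{\cX_{S_i}}(u)$. Otherwise it puts $g=u-x^0$. It then intersects the body with $\{x:\ip g{x-u}\le0\}$. The result $c$ is the centroid in $Q$ that is closest to $x^0$, or $x^0$ if no centroid lies in $Q$.

\subsection{Interpretation}

The outer loop is Clarkson's reweighting method \cite{Cla}, and the inner loop is the classical center of gravity method. Neither is new. On their own they solve a problem with $m$ constraints, up to a tolerance. Theorem~\ref{th:stable} turns this into a guarantee for the whole family, with $m$ independent of the tolerance. We count samples and projections only. Replacing centroid steps by ellipsoid steps makes the remaining arithmetic polynomial, at the price of another factor $O(n)$ in $T$.

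\subsection{Convergence analysis}

We use Gr\"unbaum's inequality \cite{Gru}: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Part $(ii)$ below is the standard sampling argument of \cite{Cla,CC}, and we include its short proof.

\begin{lemma}\label{lem:round}
Fix a sample with $R\le\bar R$. Every round has the following properties.
\begin{enumerate}
\item[$(i)$] $\norm{c-\Pi_Q(x^0)}\le\beta$.
\item[$(ii)$] Given the earlier rounds, the test in Step 3 succeeds with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Let $p=\Pi_Q(x^0)$ and $\varphi(x)=\norm{x-x^0}^2$. If $x^0\in Q$, the first centroid is $p$. Otherwise $g\ne0$ at every step.

The set $Q\cap B(x^0,2\bar R)$ contains $p$ and $B(x^*,\beta)$. With $t=(\beta/(2\bar R))^2$, it therefore contains the ball $B'=(1-t)p+tB(x^*,\beta)$. By convexity, $\varphi\le\varphi(p)+\beta^2$ on $B'$. This ball has a fraction $(\beta/(2\bar R))^{3n}$ of the initial volume. Since $T\ge7n\ln(2\bar R/\beta)$, the fraction exceeds $(1-1/e)^T$, so some point $x\in B'$ is cut off.

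A cut at $u\notin Q$ removes no point of $Q$, because $g$ is then a positive multiple of a subgradient of $d_i$ at $u$. Hence $x$ is cut off at some $u\in Q$, which gives $\varphi(u)<\varphi(x)$. Therefore $\norm{c-p}^2\le\varphi(c)-\varphi(p)\le\beta^2$.

$(ii)$ Write $Q_i=\{x:d_i(x)\le\beta\}$. By $(i)$, $p\notin Q_i$ for every $i\in W$. Consider $6n^2+1$ independent picks. Call a pick \emph{essential} if deleting it changes the projection of $x^0$ onto the intersection of the picked sets $Q_i$.

At most $n$ picks are essential. This is clear if $x^0$ lies in the intersection. Otherwise take the open ball around $x^0$ whose radius is the distance to the intersection. The sets $Q_i$ share the point $x^*$, so by Helly's theorem the intersection of at most $n$ of them already misses the ball. These sets determine the projection, and so they include every essential pick.

By symmetry, the last pick is essential with probability at most $n/(6n^2+1)$. This probability is the expected weight fraction of $\{i:p\notin Q_i\}$. Markov's inequality completes the proof.
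\end{proof}

\begin{theorem}\label{th:alg}
With probability at least $1-2\delta$, the output $\hat x$ of \textbf{FSP} satisfies
\[
\norm{\hat x-\Pi_\cX(x^0)}\le\varepsilon\,\dist_\cX(x^0).
\]
The algorithm draws $m=\lceil2\kappa\ln(96n^2/\delta)\rceil$ sets, whatever the value of $\varepsilon$. With $\Lambda=\ln(2n\kappa/\delta)$, its number of projections onto individual sets is at most
\[
m+J(m+6n^2T)=O\big(n\kappa\Lambda^2+n^{11}\Lambda^5+n^4\Lambda\ln(1/\varepsilon)\big).
\]
\end{theorem}

\begin{proof}
The count follows from $m=O(\kappa\Lambda)$, $J=O(n\Lambda)$ and $T=O(n^8\Lambda^4+n\ln(1/\varepsilon))$.

By Theorem~\ref{th:stable}, with probability at least $1-\delta$ the sample has a set $I$ satisfying \eqref{eq:stable}. Fix such a sample. Taking $x=x^0$ in \eqref{eq:stable} gives $R\le\Gamma R_0=\bar R$, so Lemma~\ref{lem:round} applies. Also $R_0\le R$.

We first show that some round has $W\cap I=\emptyset$, except with probability at most $\delta$. Let $s$ be the number of rounds in which the test succeeds. By Lemma~\ref{lem:round}$(ii)$ and the Azuma--Hoeffding inequality,
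\[
\Prob(s\le J/4)\le e^{-J/8}\le\delta.
\]
Suppose that $W$ meets $I$ in every round. Then some index in $I$ is doubled at least $s/n$ times, while the total weight is at most $m(1+1/(3n))^s$. Thus $2^{s/n}\le me^{s/(3n)}$, which forces $s<3n\ln m\le J/4$.

Now take a round with $W\cap I=\emptyset$, and let $p=\Pi_Q(x^0)$ in that round. By Lemma~\ref{lem:round}$(i)$, $d_i(p)\le3\beta$ for $i\in I$. So \eqref{eq:stable} gives
\[
R^2-\norm{p-x^0}^2\le6\Gamma R\beta.
\]
Let $\hat p=\Pi_{\hat Q}(x^0)$, where $\hat Q$ is the set of the round that produced $\hat x$. By the output rule, $\norm{\hat p-x^0}\ge\norm{p-x^0}-2\beta$, and both norms are at most $R$. Since $x^*\in\hat Q$,
\[
\norm{\hat p-x^*}^2\le R^2-\norm{\hat p-x^0}^2\le6\Gamma R\beta+4R\beta\le\tfrac{10}{16}\varepsilon^2R^2.
\]
Together with $\norm{\hat x-\hat p}\le\beta\le\varepsilon R/16$, this gives $\norm{\hat x-x^*}\le\varepsilon R$.
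\end{proof}

The event in Theorem~\ref{th:stable} does not involve $\varepsilon$, so one sample serves every accuracy. Moreover, the projections of \textbf{FSP} come in groups that share a query point. With $N$ parallel projections per iteration, as in SPA, it takes at most $(J+1)\lceil m/N\rceil+JT\lceil6n^2/N\rceil$ iterations. For $N\ge6n^2$, the coefficient of $\ln(1/\varepsilon)$ is $O(n^2\Lambda)$. The corresponding coefficients are $O(\gamma_N\kappa)$ in \cite{NRP} and $O(\kappa/N+\sqrt\kappa)$ in \cite{WS}.

\section{Conclusions}

Linear regularity in $\R^n$ gives more than a linear rate in the number of sampled sets. About $\kappa\ln n$ sets determine the nearest feasible point exactly, and no method can manage with substantially fewer. A sample larger by a constant factor is also stable. Individual projections onto it then reach any accuracy, at a cost per digit that depends only logarithmically on $\kappa$. Two questions remain open: whether the multiplier bound $\Gamma$ can be made polynomial in $n$ and $\kappa$ at this sample size, and how far the powers of $n$ in Theorem~\ref{th:alg} can be reduced.

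\end{document}
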